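# How Much Can a Higher-Order Monomial Cost Gain in SV Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monomial support vector regression (SVR) raises Vapnik's ϵ-insensitive cost to a power $q$. Orders above two have an awkward dual and are seldom used. We ask how much asymptotic efficiency this can forfeit when the tube width is tuned and the noise is an arbitrary symmetric density. For $r\le3$ and every $q>r$, we prove that passing from order $r$ to order $q$ multiplies the efficiency by at most $(2-1/q)/(2-1/r)$, with equality for triangular noise. In particular, the quadric SVR always retains three quarters of the efficiency of every higher-order SVR, and needs no more support vectors to do so. The formula then breaks down: for every $q>r\ge4$ it is violated by a log-concave noise. We show that the largest possible gain over order $r$ is nevertheless $1+\Theta(1/r)$. As an application, the tuned quadric SVR is more than 75% efficient for polynomial noise of every degree $p\ge2$.

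## I. Introduction

A support vector regressor ignores residuals smaller than a tube width ϵ. This width may be set directly, or through the parameter ν of ν-SVR [1]. It determines both the sparsity and the accuracy of the trained machine, and Smola et al. [2] proposed choosing it to maximise the asymptotic efficiency in a location model.

Shilton, Lai and Palaniswami [3] added a second parameter, the order $q$ of the cost. They obtained the efficiency for all $q$, but concentrated on the quadric case $q=2$ because the dual becomes complicated beyond it. They also showed that matching the order to the degree of polynomial noise gives full efficiency. This suggests that stopping at $q=2$ might be expensive. Without a tube it is: the efficiency of least squares tends to zero as the degree of the noise grows. Our question is how far a tuned tube can substitute for a higher order, *whatever the noise*.

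Related work chooses a good cost for a given or estimated noise. At order one the SVR estimates the average of two symmetric quantiles [4], whose tuning for Gaussian data goes back to Mosteller [5]. Lai and Lee [6] and Kao, Xu and Zhang [7] select the power of an $L_q$ cost, without a tube, to obtain nearly optimal rates. Wang and Gao [8] combine quantile averages over many scales and attain the optimal rate, up to a universal constant, for all symmetric log-concave noise. Feng et al. [9] identify the most efficient of all convex costs. These results do not bound one tuned order in terms of another. We seek a sharp distribution-free comparison, of the kind that Hodges and Lehmann [10] gave for rank tests. We know of no earlier result of this kind for higher-order insensitive costs.

Let $\kappa_{r,q}$ be the largest factor by which the tuned SVR of order $q$ can be more efficient than the tuned SVR of order $r<q$. We prove that

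$$\kappa_{r,q}=\frac{2-1/q}{2-1/r}\quad\text{if and only if}\quad r\le3 .$$

The case $(r,q)=(1,2)$ is elementary, and no novelty is claimed for it.

Our starting point is the variational form of the inverse asymptotic variance, familiar from robust estimation [11] and score matching [9]. From it we construct a linear programming certificate by a Mellin transform. The result resembles the Kolmogorov-type inequalities for multiply monotone functions [12], which also have truncated powers as extremals. Those inequalities compare norms of derivatives, whereas ours compares suprema of their pointwise ratios.

Section II recalls the efficiency and sparsity of the monomial SVR and evaluates them for triangular noise. Section III proves the sharp bound for $r\le3$, shows that it fails for $r\ge4$, and gives a replacement of the correct order in $r$. Section IV treats polynomial and log-concave noise. The longer calculations are in appendix I.

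## II. Monomial SV Regression

Given training pairs $(\mathbf x_i,z_i)$, $1\le i\le N$, the monomial ν-SVR of order $q\in\mathbb Z^+$ minimises

$$\tfrac12\mathbf w^T\mathbf w+\frac{C\nu}{q}\epsilon^q+\frac{C}{qN}\sum_{i=1}^N\big(|\mathbf w^T\boldsymbol\varphi(\mathbf x_i)+b-z_i|-\epsilon\big)_+^q$$

over $\mathbf w$, $b$ and $\epsilon\ge0$, where $x_+=\max(x,0)$. The monomial ϵ-SVR holds ϵ fixed.

### A. Asymptotic Efficiency and Sparsity

We use the model of [2], [3], in which the machine is an unregularised location estimator and $N\to\infty$. The noise ζ is symmetric, and $|\zeta|$ has a right-continuous density $f$ on $[0,\infty)$. No shape or moment condition is imposed. Define

$$G_q(\epsilon)=\int_\epsilon^\infty(x-\epsilon)^{2q-2}f(x)\,dx,\qquad 
Q_q(\epsilon)=\begin{cases}f(\epsilon)&q=1,\\[2pt] (q-1)\int_\epsilon^\infty(x-\epsilon)^{q-2}f(x)\,dx&q\ge2.\end{cases}$$

The inverse asymptotic variance is

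$$J_q(\epsilon)=Q_q(\epsilon)^2/G_q(\epsilon),$$

which we set to zero if $G_q(\epsilon)$ is zero or infinite. The efficiency of [3, eq. (13)] is $J_q/I$, where $I$ is the Fisher information. As $I$ cancels in comparisons, we work with $J_q$ and do not require $I$ to be finite.

The width ϵ is selected by $\nu=\epsilon^{1-q}\int_\epsilon^\infty(x-\epsilon)^{q-1}f(x)\,dx$ [3, eq. (23)], with $\epsilon=0$ as a limiting case. So tuning ν is the same as tuning ϵ. The limiting fraction of support vectors is $\Pr(|\zeta|>\epsilon)$ at every order [3, theorem 5]. Hence

$$J_q^*(\epsilon)=\sup_{t\ge\epsilon}J_q(t)$$

is the best performance available within a given budget of support vectors, and $J_q^*(0)$ is the best overall.

For integers $1\le r<q$, let $\kappa_{r,q}$ be the least constant such that

$$J_q^*(\epsilon)\le\kappa_{r,q}\,J_r^*(\epsilon)\quad\text{for all } f \text{ and all }\epsilon\ge0. \tag{1}$$

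Clearly $\kappa_{r,q}\le\kappa_{r,s}\kappa_{s,q}$ when $r<s<q$. Multiplying $f$ by a constant multiplies every $J_q$ by that constant, so $f$ need not be normalised. Replacing $f$ by $f(t+\cdot)$ then shows that a constant κ satisfies (1) as soon as

$$J_q(0)\le\kappa\,J_r^*(0)\quad\text{for all } f. \tag{2}$$

### B. Triangular Noise

If $0<G_q<\infty$ then, for every real $a$,

$$J_q=2aQ_q-a^2G_q+(Q_q-aG_q)^2/G_q. \tag{3}$$

Put $c_q=4q-2$ and, for $0<\eta\le1$,

$$L_q(\eta)=2c_q\eta^{-q}Q_q(1-\eta)-c_q^2\eta^{-2q}G_q(1-\eta).$$

By (3), whenever $G_q$ is finite,

$$L_q(\eta)\le J_q(1-\eta). \tag{4}$$

(If $G_q(1-\eta)=0$, both sides vanish.) Unlike $J_q$, the quantity $L_q$ is linear in the density. Writing $F(y)=f(1-y)$ for $y\le1$, we have

$$L_q(\eta)=\int_{-\infty}^{\eta}\eta^{-2}k_q(y/\eta)F(y)\,dy+\mathbf 1_{\{q=1\}}\frac{4F(\eta)}{\eta}, \tag{5}$$

where $k_1=-4$ and, for $q\ge2$,

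$$k_q(y)=2c_q(q-1)(1-y)^{q-2}-c_q^2(1-y)^{2q-2}.$$

Let $(a)_n=a(a+1)\cdots(a+n-1)$. For $F(y)=y_+^z$ with $z\in\mathbb Z^+$, the beta integral gives

$$Q_q(1-\eta)=\frac{z!}{(q)_z}\eta^{z+q-1},\qquad G_q(1-\eta)=\frac{z!}{(2q-1)(2q)_z}\eta^{z+2q-1}. \tag{6}$$

Consequently,

$$L_q(\eta)=K_q(z)\eta^{z-1},\qquad K_q(z)=2c_q\,z!\left(\frac1{(q)_z}-\frac1{(2q)_z}\right)>0. \tag{7}$$

Triangular noise on $[-1,1]$ has $F(y)=2y_+$. For this noise (4) is an equality, and

$$J_q(\epsilon)=2K_q(1)=4(2-1/q)\qquad(0\le\epsilon<1).$$

All these tube widths are equally good, so that

$$\kappa_{r,q}\ge\tau_{r,q}:=\frac{2-1/q}{2-1/r}. \tag{8}$$

## III. Comparison of Orders

To reverse (8), we try to bound $L_q(1)$ by a positive combination of the $L_r(\eta)$. Equation (7) tells us what the moments of the weight should be. Define the polynomial

$$R_q(z)=\frac{(z+q)_q-(q)_q}{z},$$

of degree $q-1$, and the rational function

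$$W(z)=\frac{c_q\,(q-1)!}{c_r\,(r-1)!}\cdot\frac{R_q(z)}{R_r(z)\,(z+2r)_{2q-2r}}. \tag{9}$$

Since $K_q(z)=2c_q\,z!\,(q-1)!\,zR_q(z)/\Gamma(z+2q)$, we have

$$W(z)=K_q(z)/K_r(z)\quad(z\in\mathbb Z^+),\qquad W(1)=\tau_{r,q}. \tag{10}$$

The following theorem is proved in appendix I.

**Theorem 1:** Let $1\le r<q$. There is a unique continuous real function $w$ on $[0,1]$ such that $W(z)=\int_0^1\eta^{z-1}w(\eta)\,d\eta$ for $\operatorname{Re}z>0$. Moreover:

1) If $r\le3$, then $w>0$ almost everywhere, and $w(\eta)=O(\eta^{2r-1/2})$ as $\eta\to0$.
2) If $r\ge4$, then $w$ takes negative values.

For example, if $(r,q)=(2,3)$ then $w(\eta)=\frac{10}3(15\eta^4-14\eta^5+12\eta^5\ln\eta)$.

### A. Standard, Quadric and Cubic Costs

**Theorem 2:** If $r\in\{1,2,3\}$ and $q>r$, then $\kappa_{r,q}=\tau_{r,q}$. Furthermore, $0<J_q(0)=\tau_{r,q}J_r^*(0)$ holds if and only if the noise is triangular.

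*Proof:* By (8), it suffices to prove (2) with $\kappa=\tau_{r,q}$ and to identify the cases of equality. We may suppose that $0<G_q(0)<\infty$. Replacing ζ by $c\zeta$ multiplies both sides of (2) by $c^{-2}$, and multiplies $Q_q(0)/G_q(0)$ by $c^{-q}$. So we may also suppose that $Q_q(0)/G_q(0)=c_q$. Then, by (3) and (5),

$$J_q(0)=L_q(1)=\int_{-\infty}^1k_q(y)F(y)\,dy. \tag{11}$$

For $y<1$, define

$$D(y)=\int_{y_+}^1\eta^{-2}k_r(y/\eta)w(\eta)\,d\eta+\mathbf 1_{\{r=1,\;y>0\}}\frac{4w(y)}{y}.$$

The integrand is bounded in modulus by a constant times $(1+|y|)^{2r-2}\eta^{-2r}w(\eta)$, and $\eta^{-2r}w(\eta)$ is integrable by theorem 1. Thus $D$ is bounded and continuous on $(0,1)$. Since the noise has a finite moment of order $2r-2$, Fubini's theorem and (5) give

$$\int_0^1L_r(\eta)w(\eta)\,d\eta=\int_{-\infty}^1D(y)F(y)\,dy. \tag{12}$$

We now compare $D$ with $k_q$.

First consider $0<y<1$. Identity (12) also holds for $F(y)=y_+^z$. Together with (7) and (10), this yields

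$$\int_0^1D(y)y^z\,dy=K_r(z)W(z)=K_q(z)=\int_0^1k_q(y)y^z\,dy\qquad(z\in\mathbb Z^+).$$

By the Weierstrass theorem, $D=k_q$ on $(0,1)$.

Next consider $y<0$. Here $D$ agrees with

$$P(y)=\int_0^1\eta^{-2}k_r(y/\eta)w(\eta)\,d\eta,$$

which is a polynomial of degree at most $2r-2$. As $y\downarrow0$,

$$P(y)-k_q(y)=P(y)-D(y)=O\!\left(y^{2r-2}\int_0^y\eta^{-2r}w(\eta)\,d\eta\right)-\mathbf 1_{\{r=1\}}\frac{4w(y)}y=o(y^{2r-2}).$$

So $P$ is obtained from $k_q$ by deleting the terms of degree greater than $2r-2$. Hence, for $s>0$,

$$D(-s)-k_q(-s)=c_q\sum_{j=2r-1}^{2q-2}\left[c_q\binom{2q-2}{j}-2(q-1)\binom{q-2}{j}\right]s^j>0,$$

because $c_q>2(q-1)$.

Thus $k_q\le D$ on $(-\infty,1)$. Using (11), (12), (4) and $w\ge0$, we obtain

$$J_q(0)\le\int_0^1L_r(\eta)w(\eta)\,d\eta\le\int_0^1J_r(1-\eta)w(\eta)\,d\eta\le\tau_{r,q}\,J_r^*(0). \tag{13}$$

Suppose that equality holds throughout. The first equality forces $F=0$ almost everywhere on $y<0$. The other two force $L_r(\eta)=J_r(1-\eta)=J_r^*(0)$ for almost every η. By (3), this gives $Q_r(1-\eta)/G_r(1-\eta)=c_r\eta^{-r}$, and so

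$$G_r(1-\eta)=c_r^{-2}J_r^*(0)\,\eta^{2r}.$$

By continuity this holds on all of $(0,1)$. Differentiating $2r-1$ times shows that $F(\eta)$ is proportional to η. The converse was shown in section II-B. ■

Table I lists the resulting guarantees. By (1), each also holds when the two machines are given the same budget of support vectors.

**TABLE I.** Sharp lower bounds $1/\kappa_{r,q}$ on the efficiency of tuned order $r$ relative to tuned order $q$.

| | $q=2$ | $q=3$ | $q=4$ | $q=5$ | $q=6$ | all $q>r$ |
|---|---|---|---|---|---|---|
| Standard ($r=1$) | 2/3 | 3/5 | 4/7 | 5/9 | 6/11 | 1/2 |
| Quadric ($r=2$) | | 9/10 | 6/7 | 5/6 | 9/11 | 3/4 |
| Cubic ($r=3$) | | | 20/21 | 25/27 | 10/11 | 5/6 |

### B. Costs of Order Four and Above

For $r\ge4$ the weight changes sign and the argument for (13) fails. The inequality fails with it, because the negative part of $w$ shows how to perturb triangular noise in favour of the higher order.

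**Theorem 3:** If $q>r\ge4$, there is a symmetric log-concave noise of bounded support for which $J_q(0)>\tau_{r,q}J_r^*(0)$. In particular, $\kappa_{r,q}>\tau_{r,q}$.

*Proof:* By theorem 1 there is a non-negative polynomial $g(\eta)=\sum_jg_j\eta^j$ with

$$\gamma:=-\int_0^1g(\eta)w(\eta)\,d\eta>0.$$

Indeed, we may take the square of a sufficiently close polynomial approximation to $\sqrt{(-w)_+}$. For small $\delta>0$, let

$$F(y)=2y_+-\delta\sum_j\frac{g_j}{K_r(j+1)}\,y_+^{j+1}.$$

On $(0,1]$ this function is positive, with $(\ln F)'=y^{-1}+O(\delta)$ and $(\ln F)''=-y^{-2}+O(\delta)$ uniformly. It is therefore increasing and log-concave, so $F(1-|x|)$ is a multiple of a symmetric log-concave density.

By (7) and (10),

$$L_r(\eta)=2K_r(1)-\delta g(\eta),\qquad L_q(1)=2K_q(1)+\delta\gamma.$$

By (6), $\eta^{-r}Q_r(1-\eta)$ and $\eta^{-2r}G_r(1-\eta)$ differ by $O(\delta)$ from their triangular values, uniformly in η. Those values are positive constants with ratio $c_r$. So the last term of (3), at order $r$ with $a=c_r\eta^{-r}$, is uniformly $O(\delta^2)$. Also $J_r(t)=0$ for $t\ge1$. Hence

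$$J_r^*(0)\le2K_r(1)+O(\delta^2),\qquad J_q(0)\ge2K_q(1)+\delta\gamma.$$

Since $K_q(1)=\tau_{r,q}K_r(1)$, the theorem follows on taking δ small. ■

We have not found the exact value of $\kappa_{r,q}$ for $r\ge4$. The next theorem, proved in appendix I, determines the order of the largest possible gain. Its exponent has not been optimised.

**Theorem 4:** For every $r\ge4$,

$$1+\frac1{2r-1}\;\le\;\sup_{q>r}\kappa_{r,q}\;\le\;\left(1+\frac1{r-3}\right)^8 .$$

## IV. Performance for Polynomial and Log-Concave Noise

### A. Polynomial Noise

Polynomial noise of degree $p\in\mathbb Z^+$ has density proportional to $e^{-c|x|^p}$. By [3, eq. (25)], least squares has efficiency

$$e_{\rm LS}=\frac{\Gamma(1/p)^2}{p^2\,\Gamma(2-1/p)\,\Gamma(3/p)}\sim\frac3p\qquad(p\to\infty).$$

The benefit of a tube is examined numerically in [3] for $p\le6$. Theorem 2 gives a guarantee for all degrees.

**Theorem 5:** Let $r\le3$. For polynomial noise of degree $p\ge r$, the tuned SVR of order $r$ has efficiency at least $(2-1/r)/(2-1/p)$. In particular, the tuned quadric SVR has efficiency at least $3p/(4p-2)>3/4$ for all $p\ge2$.

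*Proof:* The cost of order $p$ with $\epsilon=0$ is the maximum-likelihood cost, and $J_p(0)=I$ [3, proof of theorem 9]. This settles the case $p=r$. For $p>r$, apply theorem 2 with $q=p$. ■

### B. The Possible Loss from a Higher Order

In general there is no bound in the opposite direction, since $J_q$ vanishes when the noise lacks a moment of order $2q-2$. For log-concave noise there is one. It is a direct consequence of the classical moment inequalities of Karlin, Proschan and Barlow [13], and we include the short argument.

**Theorem 6:** For symmetric log-concave noise and each $\epsilon\ge0$, the quantity $\binom{2q-2}{q-1}J_q(\epsilon)$ is non-decreasing in $q$. It is constant in $q$ for Laplacian noise.

*Proof:* We may assume that $\Pr(|\zeta|>\epsilon)>0$. Put $m_0=f$ and $m_{k+1}(t)=\int_t^\infty m_k$. Then

$$\binom{2q-2}{q-1}J_q=\frac{m_{q-1}^2}{m_{2q-1}}.$$

Tail integrals of log-concave functions are log-concave [14]. As $m_{k+1}'=-m_k$, it follows that $m_{k+1}m_{k-1}\le m_k^2$ for $k\ge1$. So $m_{k+1}/m_k$ is non-increasing in $k$, and

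$$\left(\frac{m_q}{m_{q-1}}\right)^2\ge\frac{m_{2q}}{m_{2q-1}}\cdot\frac{m_{2q+1}}{m_{2q}}.$$

This is the required monotonicity. If $f(x)=e^{-x}$, all the $m_k$ coincide. ■

For example, theorems 2 and 6 show that every symmetric log-concave noise satisfies

$$\tfrac13\,J_2^*(\epsilon)\le J_3^*(\epsilon)\le\tfrac{10}9\,J_2^*(\epsilon),$$

and that both constants are attained. Moving from the quadric to the cubic cost can triple the asymptotic variance, but cannot reduce it by more than a tenth.

## V. Conclusion

We have found the exact worst-case loss of asymptotic efficiency from stopping at a monomial cost of order one, two or three. For the quadric cost, preferred in [3] for its simple dual, the loss is one quarter, with no penalty in sparsity. Triangular noise is the worst case at these three orders. It is not the worst case for any pair $q>r\ge4$, although the largest gain over order $r$ remains $1+\Theta(1/r)$. The exact constants for $r\ge4$ are open. Our results concern optimal tuning in the asymptotic model of [2], [3], and do not address finite samples or regularisation.

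## Appendix I: Proofs of Theorems

We prove theorems 1 and 4. The latter needs one preliminary inequality.

**Theorem 7:** Let $2\le d\le n$ be integers. For $u>0$, put $v=1-d(u-1)/n$ and $h(u)=u^dv_+^n$. Then

$$h(u)\ge1-2d\,(u-1)^2/u.$$

*Proof:* For $u\ge2$ the right side is negative. So let $0<u<2$, in which case $v>0$. Since $du+nv=d+n$, the arithmetic–geometric mean inequality gives $h\le1=h(1)$. Also

$$h'(u)=-\lambda(u-1)u^{d-1}v^{n-1},\qquad\lambda=d(n+d)/n\le2d.$$

If $u\le1$, then $v\ge1$ and $u^{d-1}v^{n-1}=h/(uv)\le1/u$. Integrating from $u$ to $1$ gives $1-h(u)\le d(1-u)^2/u$.

If $1\le u<2$, then

$$\ln(u^{d-1}v^{n-1})\le(d-1)(u-1)+(n-1)(v-1)=(u-1)(d/n-1)\le0.$$

Integrating from $1$ to $u$ gives $1-h(u)\le d(u-1)^2\le2d(u-1)^2/u$. ■

**Proof of theorem 1:** We have $R_r(0)>0$, and the zeros of $R_r$ are the non-zero solutions of

$$\prod_{j=r}^{2r-1}(1+z/j)=1. \tag{14}$$

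If $\operatorname{Re}z\ge0$ and $z\ne0$, every factor has modulus greater than one. So all poles of $W$ lie in $\operatorname{Re}z<0$. By (9), $W(z)=O(|z|^{r-q})$ at infinity. Expanding in partial fractions and using

$$\frac{k!}{(z+a)^{k+1}}=\int_0^1\eta^{z-1}\,\eta^a\,(-\ln\eta)^k\,d\eta \tag{15}$$

produces $w$. Uniqueness follows from the Weierstrass theorem.

*Part 1.* Here

$$R_1=1,\qquad R_2=z+5,\qquad R_3=(z+6)^2+11.$$

All poles of $W$ therefore have real part at most $-2r$, and (15) gives $w(\eta)=O(\eta^{2r-1/2})$.

Let $\mathcal P$ be the set of transforms $\int_0^1\eta^{z-1}v(\eta)\,d\eta$, convergent for $\operatorname{Re}z>0$, of functions $v$ that are positive almost everywhere. This set is closed under sums and positive multiples. It is also closed under products, by multiplicative convolution. It contains $1/(z+a)$ for every $a>0$. We must show that $W\in\mathcal P$.

Replacing the factors $z+j$ of $(z+q)_q$ by $j$, one at a time, gives the telescoping identity

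$$R_q(z)=\sum_{k=q}^{2q-1}\frac{(k-1)!}{(q-1)!}\prod_{j=k+1}^{2q-1}(z+j).$$

So $W$ is a positive multiple of $\sum_{k=q}^{2q-1}U_k$, where

$$U_k(z)=\frac{(k-1)!\;\Gamma(z+2r)}{R_r(z)\,\Gamma(z+k+1)}.$$

If $r=1$, then $k\ge2$ and $U_k=(k-1)!/\prod_{j=2}^k(z+j)\in\mathcal P$.

If $r=2$, then $k\ge3$ and $U_k=(k-1)!/\big[(z+5)\prod_{j=4}^k(z+j)\big]\in\mathcal P$.

If $r=3$, put $s=z+6$ and $V=1/\big(s(s^2+11)\big)$. This is the transform of $\eta^6\big(1-\cos(\sqrt{11}\ln\eta)\big)/11$, so $V\in\mathcal P$. For $k\ge6$,

$$U_k=(k-1)!\,V\Big/\prod_{j=7}^k(z+j)\in\mathcal P,$$

which settles $q\ge6$. The two remaining terms are $U_4=6(s-1)/(s^2+11)$ and $U_5=24/(s^2+11)$. For $q=5$ it is enough to note that

$$\frac{U_5+U_6+U_7}{24}=\frac{s^2+6s+35}{s(s+1)(s^2+11)}=\frac1{s(s+1)}+6V+\frac{18V}{s+1}\in\mathcal P.$$

For $q=4$,

$$\frac{U_4+U_5+U_6+U_7}{6}=\frac{s^3+4s^2+23s+140}{s(s+1)(s^2+11)}=\frac1{s+1}+\frac4{s(s+1)}+12V+\frac{84V}{s+1}\in\mathcal P.$$

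*Part 2.* We show that $W$ has a pole to the right of all its real poles.

First, there is no real pole in $(-2r,\infty)$. Indeed, for $-2r<z<0$ every factor in (14) has modulus less than one.

Second, the roots of $(z+r)_r-(r)_r$ sum to $-r(3r-1)/2$, and one of them is zero. So the zeros of $R_r$ have mean

$$-\frac{r(3r-1)}{2(r-1)},$$

which exceeds $-2r$ exactly when $r>3$. Hence $R_r$ has a zero $z_0$ with $-2r<\operatorname{Re}z_0<0$.

Third, $z_0$ is not a zero of $R_q$. To see this, let $\ell_j=\ln|1+z_0/j|$. Its sign is that of $2j\operatorname{Re}z_0+|z_0|^2$, which is strictly decreasing in $j$. By (14), $\sum_{j=r}^{2r-1}\ell_j=0$. It follows that $\ell_j<0$ for all $j\ge2r-1$, and that every final segment of this sum is non-positive. The sum $\sum_{j=q}^{2q-1}\ell_j$ consists of such a segment, possibly empty, and at least one term with $j\ge2r$. It is therefore negative, and $R_q(z_0)\ne0$. So $z_0$ is a pole of $W$.

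Landau's theorem [15, ch. II, theorem 5b] states that if the Laplace transform of a non-negative function has finite abscissa of convergence σ, then the real point σ is a singularity of the transform. Suppose that $w\ge0$, and apply this to $t\mapsto w(e^{-t})$. The transform is analytic and equal to $W$ on $\operatorname{Re}z>\sigma$, so $-2r<\operatorname{Re}z_0\le\sigma\le0$. Thus σ is a real pole of $W$ in $(-2r,\infty)$, a contradiction. ■

**Proof of theorem 4:** The lower bound follows by letting $q\to\infty$ in (8). For the upper bound, write $n=r-2\ge2$ and $d=q-r$. We first show that

$$\kappa_{r,q}\le\left(\frac{n+1}{n-1}\right)^2\qquad\text{if }1\le d\le n. \tag{16}$$

We verify (2). Let $M_k=\int_0^\infty x^kf(x)\,dx$. We may assume that $0<M_{2q-2}<\infty$ and $J_r(0)\le J_q(0)$. We have

$$J_r(0)=\frac{(n+1)^2M_n^2}{M_{2n+2}},\qquad J_q(0)=\frac{(n+d+1)^2M_{n+d}^2}{M_{2n+2d+2}}.$$

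The function $k\mapsto\ln M_k$ is convex. Comparing its slopes over $[n,n+d]$, $[n+d,n+2d]$ and $[2n+2,2n+2d+2]$ gives

$$1\le A:=\frac{M_nM_{n+2d}}{M_{n+d}^2}\le\frac{M_n}{M_{n+d}}\sqrt{\frac{M_{2n+2d+2}}{M_{2n+2}}}=\left(1+\frac d{n+1}\right)\sqrt{\frac{J_r(0)}{J_q(0)}}.$$

If $d=1$, this already implies (16). So let $d\ge2$, and note that $A\le1+d/(n+1)$.

Let $X$ have density $x^{n+d}f(x)/M_{n+d}$. Put $x_0=(M_{n+2d}/M_n)^{1/(2d)}$ and $u=x_0/X$, so that $\mathbb Eu^d=\mathbb Eu^{-d}=\sqrt A$. From $|\sinh(d\theta)|\ge d\,|\sinh\theta|$ we obtain

$$d^2\,\mathbb E\frac{(u-1)^2}{u}\le\mathbb E\big(u^d+u^{-d}-2\big)=2\sqrt A-2\le A-1\le\frac d{n+1}.$$

Theorem 7 now gives $\mathbb Eh(u)\ge(n-1)/(n+1)$.

Choose the tube width $t=x_0d/(n+d)$, and set

$$B_k=\max_{x>0}\frac{(x-t)_+^k}{x^{k+d}}=\left(\frac dt\right)^d\frac{k^k}{(k+d)^{k+d}}.$$

Direct substitution shows that $(x-t)_+^n=B_n\,x^{n+d}\,h(x_0/x)$. Therefore

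$$Q_r(t)=(n+1)B_nM_{n+d}\,\mathbb Eh(u),\qquad G_r(t)\le B_{n+1}^2M_{2n+2d+2}.$$

Consequently,

$$\sqrt{\frac{J_r(t)}{J_q(0)}}\ge\frac{(n+1)B_n}{(n+d+1)B_{n+1}}\,\mathbb Eh(u)=\frac{\big(1+\frac1{n+d}\big)^{n+d}}{\big(1+\frac1n\big)^n}\,\mathbb Eh(u)\ge\frac{n-1}{n+1},$$

which proves (16).

For general $q$, pass through the orders $2+2^jn$, $j=0,1,\ldots$, shortening the last step so that it ends at $q$. By (16),

$$\kappa_{r,q}\le\prod_{j\ge0}\left(\frac{2^jn+1}{2^jn-1}\right)^2.$$

Put $\rho(m)=m/(m-1)$. Bernoulli's inequality gives

$$\frac{m+1}{m-1}\le\left(1+\frac1{2m-2}\right)^4=\left(\frac{\rho(m)}{\rho(2m)}\right)^4.$$

The resulting product telescopes to $\rho(n)^8=\big(1+1/(r-3)\big)^8$. ■
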